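\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cV}{\mathcal V}
\newcommand{\Ex}{\mathbb E}
\newcommand{\mar}{\operatorname{mar}}
\newcommand{\link}{\operatorname{link}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\rf}{\operatorname{ref}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ty}{\tilde y}

\title{Optimal Transport in Linear Time by Landmark Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A discrete optimal transport (OT) problem between two measures on $n$ points is specified by $n^2$ costs. An, Lei and Gu minimize its Kantorovich functional to accuracy $\varepsilon$ in time $O(n^{2.5}\sqrt{\log n}/\varepsilon)$, and the best published high-accuracy bound is $n^2\log^{O(1)}n$. We give a randomized word-RAM algorithm with expected running time $O(n^2)$ for every inverse-polynomial accuracy. For polynomially bounded integer data, including the assignment problem, it returns an exact optimal plan and exact optimal potentials. This running time is linear in the input size and optimal up to a constant factor. The algorithm regularizes the dual problem by Log-Sum-Exp approximations of distances to random landmarks. Along the resulting path, the nearly tight constraints can be tracked in less total time than it takes to read the matrix once.
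\end{abstract}

\section{Introduction}

Optimal transport compares two distributions by the cheapest way of moving one onto the other. Its discrete form is a basic subroutine in statistics and machine learning, and it contains the assignment problem. With $n$ points on each side and an arbitrary cost matrix, an exact solver must read $\Omega(n^2)$ entries. We show that $O(n^2)$ time is also enough.

Suppose the costs lie in $[0,1]$. The Sinkhorn algorithm \cite{Cuturi,AWR} reaches additive error $\varepsilon$ in time $\tilde O(n^2/\varepsilon^2)$ \cite{DGK}. An, Lei and Gu \cite[Theorem 10]{ALG} smooth the $c$-transform and apply an accelerated gradient method, which takes time $O(n^{2.5}\sqrt{\log n}/\varepsilon)$. The bound $\tilde O(n^2/\varepsilon)$ is attained in \cite{BJKS,Quanrud,JST}, and $O(n^2/\varepsilon+n/\varepsilon^2)$ in \cite{LMR}. For polynomially bounded integer data, the interior point methods of van den Brand et al.\ \cite{B20,B21} are exact and take time $n^2\log^{O(1)}n$. The almost-linear flow algorithm \cite{CKL} and the recent combinatorial algorithm \cite{HJS} take time $n^{2+o(1)}$. None of these bounds is $O(n^2)$ when $\varepsilon$ tends to zero with $n$.

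\paragraph{Our Method} We use the solver of \cite{B21} as a black box, but only on subproblems sparse enough to absorb its logarithmic factors. The subproblems come from following the minimizers of a regularized dual problem. The regularizer ensures that, when the path parameter changes by a factor $1+\delta$, only about a $\delta^2$ fraction of the vertices move appreciably relative to nearby landmarks. Apart from about $\log^{1.13}n$ searches of the whole matrix, only the rows and columns of these vertices have to be searched again. A data structure built in linear time searches the whole matrix in time about $n^2/\log^{1.23}n$, and a single row in time about $n/\log^{0.98}n$. Both kinds of search therefore cost $o(n^2)$ in total.

Several ingredients have precedents. Comparing sums through precomputed differences is due to Fredman \cite{Fredman}, and Chan \cite{Chan} groups short vectors by geometric cell. Hashing the fields of a word comes from signature sort \cite{AHNR}. Related Boolean queries are studied in \cite{BW,LW}. Distances to random sets come from Bourgain \cite{Bourgain} and Thorup and Zwick \cite{TZ}, and our sampling estimates are in the style of Clarkson \cite{Clarkson}. Updating slacks lazily over nested time intervals is standard in robust interior point methods \cite{B20}. The inner iteration resembles the box-constrained Newton method \cite{CMTV}. Random rounding as a way to remove dependence on random choices is due to Saks and Zhou \cite{SZ}.

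The contributions are: (i) a convex regularizer whose path can be followed using $o(n^2)$ constraints in total; (ii) a structure with $O(n^2)$ preprocessing that lists violated dual constraints with a more than logarithmic saving; (iii) an exact OT algorithm with optimal expected time $O(n^2)$ (Theorem~\ref{thm:main}), which gives the same bound for the problem of \cite{ALG} (Corollary~\ref{cor:main}).

\section{Optimal Transport Theory}

We work on a word RAM with $\Theta(\log n)$-bit words, the usual arithmetic and bit operations, and random words. Put $L=\lceil\log_2n\rceil$ and assume that $n$ is large. Until Corollary~\ref{cor:main}, the costs $c_{ij}\in[0,U]$ and the masses $\mu_i,\nu_j\ge0$ are integers, with $\sum_i\mu_i=\sum_j\nu_j\le U$ for a positive integer $U=n^{O(1)}$. Hidden constants may depend on this exponent. Let $V$ be the set of the $n$ rows and the $n$ columns.

\begin{problem}[Kantorovich Problem]\label{pr:primal}
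Find a matrix $(p_{ij})\ge0$ with row sums $\mu$ and column sums $\nu$ that minimizes $\sum_{i,j}c_{ij}p_{ij}$. Call the minimum $\OPT$.
\end{problem}

\begin{problem}[Dual Kantorovich]\label{pr:dual}
Maximize $\beta(y)=\sum_j\nu_jy_j-\sum_i\mu_iy_i$ over
\[
\Y=\{y\in[0,U]^V:\ y_j-y_i\le c_{ij}\text{ for all rows }i\text{ and columns }j\}.
\]
\end{problem}

\begin{definition}[$c$-transform]
For a vector $\psi$ on the columns, let $\psi^c_i=\max_j(\psi_j-c_{ij})$. The Kantorovich functional is $E(\psi)=\sum_i\mu_i\psi^c_i-\sum_j\nu_j\psi_j$.
\end{definition}

By duality, $\min E=-\OPT$. A minimizer remains one when $\psi_j$ is replaced by $\min_i(c_{ij}+\psi_i^c)$ and then shifted so that $\max_j\psi_j=U$. After this, $(\psi^c,\psi)\in\Y$. Hence Problem~\ref{pr:dual} has value $\OPT$, and the column part of any solution minimizes $E$.

\begin{theorem}[\cite{B21,BNW}]\label{thm:solver}
There is an absolute constant $c_0$ such that, on a graph with $n'$ vertices, $m'$ arcs and polynomially bounded integer data, an integral minimum-cost flow and integral optimal potentials can be found with high probability in time $O((m'+n'^{3/2})\log^{c_0}n')$.
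\end{theorem}

Here \cite{B21} gives the flow, and the potentials are distances in the residual graph, computed by \cite{BNW}. Add a ground vertex $0$ with $y_0=0$. A \emph{difference program} minimizes a sum of convex piecewise linear functions of differences $y_u-y_v$, subject to bounds on such differences. It is the dual of a minimum-cost flow problem with $O(1)$ arcs per piece or bound. Our programs have $O(L)$-bit data and consist of some number $m'$ of constraints of $\Y$ and $nL^{O(1)}$ further pieces and bounds. After subdividing parallel arcs, Theorem~\ref{thm:solver} solves them in time $O(m'L^{c_0})+n^{3/2+o(1)}$.

We also use fusion trees \cite{FW}. They answer predecessor and successor queries among $L^{O(1)}$ keys of $O(L)$ bits in constant time, after $L^{O(1)}$ preprocessing.

\section{Landmark Smoothing of the Kantorovich Functional}

Fix the parameters
\[
d=\lfloor L^{0.98}\rfloor,\qquad k=\lfloor L^{1/4}\rfloor,\qquad r=\lceil L^{0.01}\rceil,\qquad B=\lceil L^{0.06}\rceil .
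\]
Choose a constant integer $G$ so that $\delta:=B^{-G-2}\le L^{-2c_0-12}$. Let $M$ be the power of two in $[\delta^{-3/2},2\delta^{-3/2})$. Choose a constant integer $H$ with $M^{1/(H-1)}\le L^{0.005}$. Finally put
\[
\kappa_g=25^{-g},\quad C=(32/\kappa_G)^H,\quad \eta=\frac1{6C},\quad p=\lceil\log_2(2HM^H)\rceil,\quad \alpha=\frac1{n^5U^2}.
\]
Thus $1/\delta$ and $M$ are $L^{O(1)}$, $p=O(\log L)$, and $\kappa_0,\dots,\kappa_G,C,\eta$ are constants.

A point $y\in\Y$ gives every pair of vertices a symmetric length. A row $i$ and a column $j$ have length $\sigma_{ij}(y)=c_{ij}+y_i-y_j+\alpha$. Two vertices on the same side, equal or not, have the constant length $nU$.

\begin{definition}[Term]
A term $\tau$ consists of a source $v\in V$, a list of relays, a list of targets and a hop bound $h$. Its walks go from $v$ through relays to a target and have between $1$ and $h$ edges. Relays and targets are identified by their positions in the lists. For a walk $P$ with $|P|$ edges and length $\ell_P=\sum_{e\in P}\sigma_e$, set
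\[
\varphi_P(y)=-\frac1{|P|}\sum_{e\in P}\log(\ell_P+\sigma_e),\qquad
\Phi_\tau(y)=\frac1p\log\sum_{P}e^{p\varphi_P(y)} .
\]
The radius of $\tau$ is $\rho_\tau(y)=\min_P\ell_P$. The term is \emph{clear} at $y$ if all its walks shorter than $4\rho_\tau(y)$ end at the same target. That target is its \emph{landmark} $x_\tau$.
\end{definition}

The \emph{shape} of a term is its number of relays, its number of targets and its hop bound. A \emph{random term} has a uniform shape in $\{M-1,M\}\times\{1,2,4,\dots,M\}\times\{1,\dots,H\}$, and its vertices are independent and uniform in $V$. Draw $N=nL/\delta^2$ random terms. Add one \emph{ground term} for each vertex. It has a single one-edge walk, of length $y_i+1$ for a row and $U-y_j+1$ for a column. Let $\Phi$ be the average of $\Phi_\tau$ over these $N'=N+2n$ terms, and let
\[
F_t(y)=\Phi(y)-t\beta(y).
\]
The function $\Phi$ is convex and nonincreasing in every length. On $\Y$ it is $O(L)$ in absolute value, and its first two derivatives are $n^{O(1)}$. The ground terms make it $n^{-O(1)}$-strongly convex.

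\begin{lemma}[Upper model]\label{lem:model}
There is $\theta=\Theta(1/(pL^2))$ with the following property. Given $z\in\Y$ and a tolerance $\epsilon'=n^{-O(1)}$, one can compute in time $nL^{O(1)}$ the objective $\hat\Phi_z$ of a difference program, equal to $+\infty$ outside its bounds, such that for all $y\in\Y$
\[
\Phi(y)\le\hat\Phi_z(y)+\epsilon',\qquad
\hat\Phi_z\big((1-\theta)z+\theta y\big)\le(1-\theta)\Phi(z)+\theta\Phi(y)+\epsilon' .
\]
\end{lemma}

Let $t_q=(1+\delta)^q/(N'U(U+1))$, and let $Q=O(L/\delta)$ be the first index with $t_Q\ge n^2$. Let $y^q$ minimize $F_{t_q}$ over $\Y$. The point $y^0$ equals $U$ on the rows and $0$ on the columns: this corner maximizes every length, and there the gradient of the ground terms dominates $t_0\nabla\beta$ in each coordinate.

Take $\gamma=n^{-c}$ for a sufficiently large integer constant $c$. Draw one $\xi$ uniformly from the multiples of $n^{-3}$ in $[0,1)$, and define coordinatewise
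\[
\ty^q=\gamma\lfloor y^q/\gamma+\xi\rfloor .
\]
This rounding preserves integer bounds on differences, so $\ty^q\in\Y$. The points $\ty^q$ depend only on the input, the sampled terms and $\xi$.

\begin{definition}[Stability]
Let $\Delta=y'-y$. A term $\tau$ with source $v$ is \emph{stable from $y$ to $y'$} if $\rho_\tau(y')/\rho_\tau(y)\in[1/5,5]$ and, in case $\tau$ is clear at $y$, also $|\Delta_v-\Delta_{x_\tau}|\le\eta\rho_\tau(y)$.
\end{definition}

\begin{lemma}\label{lem:stable}
With probability $1-o(1)$ over the sampled terms, the following hold for all indices.
\begin{enumerate}
\item[(a)] If $0\le q-q'\le1/\delta$, then a fresh random term of any prescribed shape is unstable from $\ty^{q'}$ to $\ty^q$ with probability $O(\delta^2(q-q')^2\log M)$.
\item[(b)] Only $O(n^2/M)$ entries have $\sigma_{ij}(\ty^q)\le n\alpha$.
\end{enumerate}
\end{lemma}

In the remaining lemmas we fix such a sample and a value of $\xi$.

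\begin{definition}[Landmark system]
A landmark system consists of lists $W$ and $X$, each of $M$ independent uniform vertices, and index sets $A_0,\dots,A_r\subseteq[M]$. Here $A_0=[M]$. Each other set independently gets a uniform size in $\{1,2,4,\dots,M\}$ and is a uniform set of that size. For $A$ among these sets and $h\le H$, the term $(v,A,h)$ has source $v$, relays $W$, targets $(X_a)_{a\in A}$ and hop bound $h$. Write $\rho_{A,h}(v)$ for its radius. At a given point of $\Y$, define
\[
\mar_\kappa(i,j)=\max_{A,\ h<H}\big\{\kappa n\alpha,\ \ \kappa\rho_{A_0,1}(j),\ \ \kappa\rho_{A,h+1}(j)-\rho_{A,h}(i),\ \ \kappa\rho_{A,h+1}(i)-\rho_{A,h}(j)\big\}.
\]
Let $\link(i,j)$ be the least $\rho_{A,h}(i)+\rho_{A,h}(j)$ such that $(i,A,h)$ and $(j,A,h)$ are clear with the same landmark, or $\infty$ if there is no such pair $(A,h)$. For $0\le g\le G$, the \emph{short entries} are
\[
\cS_g(q)=\{(i,j):\ \sigma_{ij}<\mar_{\kappa_g}(i,j)\text{ at }\ty^q\}.
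\]
\end{definition}

The next lemma says that, for almost every entry, both endpoints have a common landmark within a constant multiple of the entry's length.

\begin{lemma}\label{lem:few}
For all $g$ and $q$, $\Ex|\cS_g(q)|=O(rn^2/M)$. Given $\ty^q$, one can list in expected time $O(n^2/M)$ a set $\cD(q)$ such that $\link(i,j)\le C\mar_{\kappa_G}(i,j)$ at $\ty^q$ for all entries outside $\cD(q)$.
\end{lemma}

To find the short entries we need a data structure for the matrix. In the next two lemmas, query vectors have $O(L)$-bit entries with a common denominator $n^{O(1)}$. Answers are always correct. The expectations hold for queries that are independent of the structure's random choices.

\begin{lemma}[Sorting by table lookup]\label{lem:atoms}
Partition the columns into windows of size at most $D=L^{O(1)}$. Partition the entries into $O(n^2/d)$ atoms, each consisting of at most $d$ entries from one row and one window. After $O(n^2)$ preprocessing, any vector $v$ can be processed in time $n^{1+o(1)}$, producing a table of $n^{1+o(1)}$ ordered lists of columns. For any atom one can then, in constant time, either find the list of its columns sorted by $c_{ij}-v_j$ or declare the atom exceptional. The exceptional atoms contain $O(n^2/M)$ entries in expectation.
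\end{lemma}

\begin{lemma}[Listing violated constraints]\label{lem:query}
After preprocessing in expected time $O(n^2)$, the following queries about $\cV=\{(i,j):c_{ij}<u_i+v_j\}$ are supported for any vectors $u,v$.
\begin{enumerate}
\item[(a)] Given $Z\subseteq V$, list the entries of $\cV$ incident to $Z$ in expected time $O(|Z|n/d+|\cV|+n^2/M)$.
\item[(b)] List $\cV$ in expected time $O(n^2/(dk)+k|\cV|+n^2/M)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Tracking]\label{lem:track}
Given this structure, and given $\ty^0,\dots,\ty^Q$ one at a time, each $\cS_G(q)$ can be listed as soon as $\ty^q$ arrives. The total expected time is $o(n^2)$.
\end{lemma}

\begin{lemma}[One step]\label{lem:step}
Fix a tolerance $n^{-O(1)}$. Given $\ty^q$, $\cS_G(q)$ and $\cD(q)$, there is a procedure that solves $O(pL^3)$ difference programs, each with $|\cS_G(q)|+|\cD(q)|+O(n^2/M)$ constraints of $\Y$, and either aborts or returns a point of $\Y$. With probability at least $1-\delta^{2/5}$ over the landmark system, it returns a point that minimizes $F_{t_{q+1}}$ over $\Y$ up to the tolerance.
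\end{lemma}

\begin{theorem}\label{thm:main}
For $U=n^{O(1)}$, integral optimal solutions of Problems~\ref{pr:primal} and~\ref{pr:dual} can be computed in expected time $O(n^2)$. The output is always correct. Any bounded-error algorithm for $\OPT$ reads $\Omega(n^2)$ entries in the worst case.
\end{theorem}

\begin{corollary}\label{cor:main}
Let $\mu,\nu$ be probability vectors on at most $n$ points each, let the costs lie in $[0,R]$, and let $\varepsilon\ge Rn^{-O(1)}$. Assume that an input number can be scaled and rounded to $O(\log n)$ bits in constant time. Then a vector $\psi$ with $\sum_j\psi_j=0$ and $E(\psi)-\min E<\varepsilon$ can be computed in expected time $O(n^2)$.
\end{corollary}

\section{Conclusion}

On the randomized word RAM, dense optimal transport with polynomially bounded data has complexity $\Theta(n^2)$. This removes the factor $\sqrt{n\log n}/\varepsilon$ from the bound of \cite{ALG} at every inverse-polynomial accuracy, and all logarithmic factors from the dense bound of \cite{B20,B21}. The result is asymptotic: its constants are very large, and we report no experiments. The proof uses randomization and word operations, and does not settle the deterministic or the comparison-addition complexity.

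\begin{thebibliography}{99}\small
\bibitem{AWR} J. Altschuler, J. Weed, P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. NeurIPS 2017.
\bibitem{ALG} D. An, N. Lei, X. Gu. Efficient optimal transport algorithm by accelerated gradient descent. arXiv:2104.05802, 2021.
\bibitem{AHNR} A. Andersson, T. Hagerup, S. Nilsson, R. Raman. Sorting in linear time? JCSS, 1998.
\bibitem{BW} N. Bansal, R. Williams. Regularity lemmas and combinatorial algorithms. Theory of Computing, 2012.
\bibitem{BNW} A. Bernstein, D. Nanongkai, C. Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. FOCS 2022.
\bibitem{BJKS} J. Blanchet, A. Jambulapati, C. Kent, A. Sidford. Towards optimal running times for optimal transport. arXiv:1810.07717, 2018.
\bibitem{Bourgain} J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. Israel J. Math., 1985.
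\bibitem{B20} J. van den Brand, Y. T. Lee, D. Nanongkai, R. Peng, T. Saranurak, A. Sidford, Z. Song, D. Wang. Bipartite matching in nearly-linear time on moderately dense graphs. FOCS 2020.
\bibitem{B21} J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song, D. Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. STOC 2021.
\bibitem{Chan} T. M. Chan. More algorithms for all-pairs shortest paths in weighted graphs. SIAM J. Comput., 2010.
\bibitem{CKL} L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. FOCS 2022.
\bibitem{Clarkson} K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. JACM, 1995.
\bibitem{CMTV} M. B. Cohen, A. Madry, D. Tsipras, A. Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. FOCS 2017.
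\bibitem{Cuturi} M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. NeurIPS 2013.
\bibitem{DGK} P. Dvurechensky, A. Gasnikov, A. Kroshnin. Computational optimal transport: complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. ICML 2018.
\bibitem{Fredman} M. L. Fredman. New bounds on the complexity of the shortest path problem. SIAM J. Comput., 1976.
\bibitem{FW} M. L. Fredman, D. E. Willard. Surpassing the information theoretic bound with fusion trees. JCSS, 1993.
\bibitem{HJS} B. Haeupler, Y. Jiang, T. Saranurak. Combinatorial minimum cost flow in almost-linear time on dense graphs. arXiv:2610.32556, 2026.
\bibitem{JST} A. Jambulapati, A. Sidford, K. Tian. A direct $\tilde O(1/\epsilon)$ iteration parallel algorithm for optimal transport. NeurIPS 2019.
\bibitem{LMR} N. Lahn, D. Mulchandani, S. Raghvendra. A graph theoretic additive approximation of optimal transport. NeurIPS 2019.
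\bibitem{LW} K. G. Larsen, R. Williams. Faster online matrix-vector multiplication. SODA 2017.
\bibitem{Quanrud} K. Quanrud. Approximating optimal transport with linear programs. SOSA 2019.
\bibitem{SZ} M. Saks, S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. JCSS, 1999.
\bibitem{TZ} M. Thorup, U. Zwick. Approximate distance oracles. JACM, 2005.
\end{thebibliography}

\appendix
\section{The Proofs}

For a term $\tau$ and a base point $z$, let $\pi_P$ be the probability distribution on its walks proportional to $e^{p\varphi_P(z)}$. Put $g_P=\varphi_P(y)-\varphi_P(z)$. Jensen's inequality and $\log x\le x-1$ give
\begin{equation}\label{eq:lse}
\sum_P\pi_Pg_P\ \le\ \Phi_\tau(y)-\Phi_\tau(z)\ \le\ \sum_P\pi_P\frac{e^{pg_P}-1}{p}.
\end{equation}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:model}}]
Fix a walk $P$. For each occurrence of an edge $e$ put $x_e=(\sigma_e(y)-\sigma_e(z))/\ell_P(z)$. Then $g_P=g(x)$, where
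\[
g(x)=-\frac1{|P|}\sum_e\log\Big(1+\frac{x_e+\sum_{e'}x_{e'}}{1+\sigma_e(z)/\ell_P(z)}\Big).
\]
For $y\in\Y$ we have $x_e\ge-1$ and $g(x)\ge-L_0$, with $L_0=O(L)$. The function $g$ is convex and decreasing in each coordinate, and $a=-\nabla g(0)$ has entries in $[1/2,2]$. On the cube $\|x\|_\infty\le1/(4H)$, the eigenvalues of its Hessian lie between positive constants. Hence there are a constant $c_1\in(0,1]$ and $K=\Theta(p)$ such that
\begin{align}
g(x)&\ge-a\cdot x+c_1\min(\|x\|_\infty^2,1)&&\text{on the domain of }g,\label{eq:low}\\
(e^{pg(x)}-1)/p&\le-a\cdot x+K\|x\|_2^2&&\text{for }\|x\|_\infty\le1/K.\label{eq:up}
\end{align}
Outside the cube, \eqref{eq:low} follows from convexity along rays. For \eqref{eq:up} we used $e^s\le1+s+s^2$ for $|s|\le1$.

Let $\mathrm{sq}$ be the piecewise linear interpolation of $\zeta^2$ at $0$ and at $\pm2^{-l}$ for $0\le l\le l_0$, where $l_0=O(L)$. On $[-1,1]$ it satisfies $\zeta^2\le\mathrm{sq}(\zeta)\le2\zeta^2+4^{-l_0}$. Define
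\[
m_e(s)=\min\{-a_e\zeta+K\,\mathrm{sq}(\zeta):\ |\zeta|\le1/K,\ \zeta\le s\}.
\]
This function is convex and piecewise linear on $s\ge-1/K$, with $O(L)$ pieces. Monotonicity of $g$ and \eqref{eq:up} give $(e^{pg(x)}-1)/p\le\sum_em_e(x_e)$.

Put $X_0=2L_0+4H+2$ and $\theta=c_1/(2KHX_0^2)$. We claim that $\sum_em_e(\theta x_e)\le\theta g(x)+KH4^{-l_0}$ for $y\in\Y$. Let $\hat x_e=\min(x_e,X_0)$. Choosing $\zeta=\theta\hat x_e$ gives
\[
\sum_em_e(\theta x_e)\le\theta\big(-a\cdot\hat x+c_1\|\hat x\|_\infty^2/X_0^2\big)+KH4^{-l_0}.
\]
If $\hat x=x$, the bracket is at most $g(x)$ by \eqref{eq:low}. Otherwise it is at most $-X_0/2+2H+1=-L_0\le g(x)$. This proves the claim.

Let $\hat\Phi_z$ be $\Phi(z)$ plus the average over all terms of $\sum_P\pi_P\sum_em_e(x_e)$. Both inequalities now follow from \eqref{eq:lse}, if $l_0$ is large enough. Each term has $L^{O(1)}$ walks, which gives the time bound. Finally, round slopes and breakpoints to a fixed, sufficiently fine inverse-polynomial grid, and round the bounds inwards. The values change by an arbitrarily small inverse polynomial. The point $(1-\theta)z+\theta y$ stays within the bounds, because $\theta x_e\ge-1/(2K)$.
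\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:stable}}]
For $y,y'\in\Y$ let $\Delta=y'-y$. Draw a walk $P$ of $\tau$ from $\pi$ with base point $y$, and a uniform edge $e$ of $P$. Let $\chi>-1$ be the relative change of $\ell_P+\sigma_e$ from $y$ to $y'$. Then $\langle\nabla\Phi_\tau(y),\Delta\rangle=-\Ex\chi$. Convexity and \eqref{eq:lse} give
\begin{equation}\label{eq:breg}
J_\tau:=\langle\nabla\Phi_\tau(y')-\nabla\Phi_\tau(y),\Delta\rangle\ \ge\ \Ex[\chi-\log(1+\chi)].
\end{equation}

\emph{An unstable term has $J_\tau=\Omega(1)$.} Write $\rho=\rho_\tau(y)$. We have $1/(2\ell_P)\le e^{\varphi_P}\le1/\ell_P$, and there are at most $HM^H$ walks. So the walks of length at least $4\rho$ have total probability at most $HM^H2^{-p}\le1/2$. If $J_\tau$ is below a suitable constant, \eqref{eq:breg} therefore yields a walk with $\ell_P<4\rho$ on which $|\chi|\le\eta':=\eta/(16H)$ for every edge.

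On this walk each $\ell_P+\sigma_e$ changes by at most $2\eta'\ell_P$. Summing over $e$ shows that $\ell_P$ changes by at most $2\eta'\ell_P$. Hence each $\sigma_e$ changes by at most $4\eta'\ell_P$, and
\[
\sum_{e\in P}|\sigma_e(y')-\sigma_e(y)|\le\eta\rho .
\]
Thus $\rho_\tau(y')\le5\rho$. Since $J_\tau$ is symmetric in $y$ and $y'$, also $\rho\le5\rho_\tau(y')$. If $\tau$ is clear at $y$, the walk ends at $x_\tau$. If all its edges join rows to columns, telescoping gives $|\Delta_v-\Delta_{x_\tau}|\le\eta\rho$. Otherwise $\rho>nU/4$, and $|\Delta_v-\Delta_{x_\tau}|\le2U\le\eta\rho$. So $\tau$ is stable.

\emph{The average of $J_\tau$ is small.} Let $y=y^{q'}$, $y'=y^q$ and $t_q=(1+\delta')t_{q'}$, so that $\delta'\le2\delta(q-q')$. Let $J$ be the average of $J_\tau$ over the $N'$ terms. The optimality conditions at $y'$ and at $y$ give
\[
\langle\nabla\Phi(y'),\Delta\rangle\le t_q\beta(\Delta)\le(1+\delta')\langle\nabla\Phi(y),\Delta\rangle .
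\]
Now take expectations over a uniform term as well, and let $\chi_-=\max(-\chi,0)$. Since $\chi_-^2\le2(\chi-\log(1+\chi))$,
\[
J\le-\delta'\,\Ex\chi\le\delta'\sqrt{\Ex\chi_-^2}\le\delta'\sqrt{2J}.
\]
Hence $J\le2\delta'^2$. Passing to $\ty^{q'}$ and $\ty^q$ changes $J$ by at most $n^{O(1)}\gamma\le\delta^2$. For $q>q'$, the fraction of unstable sampled terms is therefore $O(\delta^2(q-q')^2)$. For $q=q'$ every term is stable.

\emph{Few sampled edges are very short.} Take $y=y^q$ and $y'=y^0$. Then always $\chi\ge0$, and optimality of $y^q$ gives $\Ex\chi\le-t_q\beta(\Delta)\le4n^2U^2$. Consider a term with one target and hop bound $1$ whose edge has length at most $n\alpha$ at $\ty^q$. The edge has length at most $2n\alpha$ at $y^q$ and at least $1$ at $y^0$, so $\chi\ge n^4U^2/4$. Such terms form an $O(n^{-2})$ fraction of the sample.

\emph{Transfer to fresh terms.} Both events just considered are specified by at most two grid points of $\Y$, so there are $2^{O(nL)}$ such events. An event of probability $s$ has sample frequency below $s/2$ with probability at most $e^{-Ns/8}$. By a union bound, with probability $1-o(1)$ each of these events has probability at most twice its sample frequency plus $O(nL/N)=O(\delta^2)$. Conditioning on one of the $O(\log M)$ shapes gives (a). It also gives (b), because $\delta^2\log M=O(1/M)$.
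\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:few}}]
The point $\ty^q$ is independent of the landmark system. By Lemma~\ref{lem:stable}(b), the first expression in $\mar_\kappa$ accounts for $O(n^2/M)$ short entries.

Fix $j$, and let $i$ be uniform in $V$. If $\sigma_{ij}<\rho_{A_0,1}(j)$, then $i$ is strictly nearest to $j$ among $M+1$ exchangeable vertices. This has probability at most $1/M$. If $\sigma_{ij}+\rho_{A,h}(i)<\rho_{A,h+1}(j)$, then adding $i$ to the relays strictly decreases the radius of $(j,A,h+1)$. So $i$ lies on every shortest walk of the enlarged term. At most $H$ of its $M+1$ exchangeable relays have this property, so the probability is at most $H/M$. The last expression is symmetric. Summing over $O(r)$ expressions gives the first claim.

Put $\kappa=\kappa_G/4$. We show that each entry satisfies
\begin{equation}\label{eq:link}
\link(i,j)\le C\mar_\kappa(i,j)
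\end{equation}
with probability at least $1-1/M$. Fix $W$, $X$ and a number $\varrho\ge\rho_{A_0,1}(j)$. Let $\varrho_h=(8/\kappa)^{h-1}\varrho$. Let $\mathcal B_h$ be the set of $a\in[M]$ such that $X_a$ can be reached from $i$ or from $j$, through relays, by a walk with at most $h$ edges and length at most $\varrho_h$. These sets are nonempty and increasing. Thus some $h<H$ has $|\mathcal B_{h+1}|\le M^{1/(H-1)}|\mathcal B_h|$.

Call a set $A$ \emph{isolating} if it meets $\mathcal B_{h+1}$ in exactly one index $a$, and $a\in\mathcal B_h$. With probability $\Omega(1/\log M)$, the size $s$ of a random $A$ satisfies $1/2<s|\mathcal B_{h+1}|/M\le1$. Given this, $A$ meets $\mathcal B_{h+1}$ exactly once with probability at least $\frac12(1-1/s)^{s-1}\ge1/(2e)$, and the index is uniform in $\mathcal B_{h+1}$. So $A$ is isolating with probability $\Omega(L^{-0.005}/\log M)$. There are $r$ independent sets. Hence, with probability at least $1-1/M$, an isolating set exists for each of the $O(L)$ values $\varrho=2^l\rho_{A_0,1}(j)\le2nU$ with $l\ge0$.

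Take the least of these values with $\varrho\ge\mar_\kappa(i,j)$. It satisfies $\varrho\le\mar_\kappa(i,j)/\kappa$. Let $A$ be isolating for it, with index $a$. Suppose $\rho_{A,h}(i)\le\varrho_h$; the case with $j$ in place of $i$ is symmetric. The definition of the margin gives
\[
\rho_{A,h+1}(j)\le(\varrho+\varrho_h)/\kappa\le\varrho_{h+1}/4 ,
\]
and also $\rho_{A,h+1}(i)\le\varrho_{h+1}/4$. In these two terms, every walk to a target other than $X_a$ is longer than $\varrho_{h+1}$. So both are clear with landmark $X_a$, and $\link(i,j)\le\varrho_H/2$. This proves \eqref{eq:link}.

To construct $\cD(q)$, give each vertex a signature. For every $(A,h)$ it records $\lfloor\log_2\rho_{A,h}\rfloor$ and the index of the landmark, if there is one. A signature has $O(r\log L)=o(L)$ bits, and all signatures are computed in time $nL^{O(1)}$. Two signatures determine an upper bound on $\link$ that is at most $2\link$. They also determine a lower bound on $\mar_{\kappa_G}$ that is at least $2\mar_\kappa$. Put an entry in $\cD(q)$ if its upper bound exceeds $C$ times its lower bound. Such an entry violates \eqref{eq:link}. Testing the $n^{o(1)}$ pairs of signatures lists $\cD(q)$ in time $n^{1+o(1)}+O(|\cD(q)|)$.
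\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:atoms}}]
Sample $MD^2$ independent uniform rows. The \emph{thresholds} of two columns $j,j'$ in one window are the values $c_{aj}-c_{aj'}$ for sampled rows $a$. Store them in a fusion tree.

Consider an atom with entries $x_j$. For a pair $e=(j,j')$ of its columns, let the residual $\varrho_e$ be $x_j-x_{j'}$ minus the nearest threshold. It can be computed in constant time. Put $\omega_e=|\varrho_e|+1$. A spanning tree on the columns of the atom is \emph{$\Gamma$-good} if $\omega_f\le2^\Gamma\omega_e$ whenever the tree edge $f$ lies on the tree path between the ends of a pair $e$. Every tree is $\Gamma$-good for some $\Gamma=O(L)$. Starting from a fixed tree, we find an $O(\log L)$-good tree in time $O(d)$.

\emph{One round.} Choose a prime $\mathfrak p$ uniformly among the first $L^{c'}$ primes, for a large constant $c'$. Suppose we have a $\Gamma$-good tree, and let $S=\lceil\Gamma/L^{0.01}\rceil$. Let $b_f$ be the bit length of $|\varrho_f|$, so that $\omega_f\le2^{b_f}\le2\omega_f$. Form a message containing the positions of the atom's columns in the window, the tree, and for each tree edge $f$:
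\begin{itemize}
\item the index of its nearest threshold, the sign of $\varrho_f$, and $b_f$;
\item the residues of $\lfloor|\varrho_f|/2^{lS}\rfloor$ modulo $\mathfrak p$, for all $l\ge0$ with $b_f-\Gamma-1\le lS<b_f$.
\end{itemize}
There are $O(L^{0.01})$ residues per edge, so the message has $O(dL^{0.01}\log L)=o(L)$ bits.

The residues of one edge are found together in constant time. Split $|\varrho_f|$ into $O(1)$ chunks of at most $L/2$ bits. Each quotient is the sum of the contributions of these chunks. Look up the packed residues of each contribution in a common table of size $n^{1/2+o(1)}$, and add the packed words. Guard bits prevent carries between fields, and no final reduction is needed. Thus the message is formed in time $O(d)$.

We now estimate each $\omega_e$ from the message alone. Call $l\ge0$ \emph{admissible} for $e$ if $lS\ge b_f-\Gamma-1$ for all $f$ on its tree path. By goodness, $l$ is admissible whenever $2^{lS}\ge\omega_e$. For a threshold $\vartheta$ of $e=(j,j')$ we have
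\[
x_j-x_{j'}-\vartheta=w+\sum_f\pm|\varrho_f|,
\]
where the sum is over the path. The integer $w$ and the signs are determined by the message and the stored thresholds. For admissible $l$ we therefore know, modulo $\mathfrak p$, the integer
\[
I_{l,\vartheta}=\lfloor w/2^{lS}\rfloor+\sum_f\pm\lfloor|\varrho_f|/2^{lS}\rfloor .
\]
It differs from $(x_j-x_{j'}-\vartheta)/2^{lS}$ by at most $d$. Let $\hat\omega_e=2^{lS}$ for the least admissible $l$ for which some $I_{l,\vartheta}$ is congruent to an integer in $[-2d,2d]$.

Suppose that every such congruence is an equality. Then $\omega_e\le4d\hat\omega_e$. Also $\hat\omega_e\le2^S\omega_e$, because the least $l$ with $2^{lS}\ge\omega_e$ passes the test. Hence a minimum spanning tree for $\hat\omega$ is $(S+\lceil\log_24d\rceil)$-good. Tabulate this tree for every window and every possible message. This takes time $n^{1+o(1)}$.

After $100$ rounds, $\Gamma=O(\log L)$. Consider the execution in which all tests are made over the integers. It does not depend on $\mathfrak p$. The actual execution differs from it only if $\mathfrak p$ divides one of $L^{O(1)}$ nonzero integers of $O(L)$ bits. For large $c'$ this has probability at most $1/M$ for each atom.

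\emph{The type of an atom.} The type records the columns and the final tree. For each tree edge it also records the nearest threshold, and the sign, the bit length and the leading $\Gamma+\lceil\log_2d\rceil+3$ bits of the residual. It has $o(L)$ bits and is formed in time $O(d)$. Summing along tree paths, the type gives an interval containing $x_j-x_{j'}$ for every pair $e=(j,j')$. This interval is valid whether or not the tree is good.

Suppose the tree is good. If $\varrho_e=0$, all residuals on the path are recorded exactly, and the interval is a point. Otherwise its width is at most $\omega_e/4<|\varrho_e|$, so it contains no threshold.

\emph{Queries.} Given $v$, examine every window and every type. If each interval is a point or avoids the corresponding $v_j-v_{j'}$, the order of the numbers $x_j-v_j$ is determined, and we store it. Otherwise the type is exceptional.

An atom with a good tree is exceptional only if, for some pair, no threshold lies in the closed interval between $x_j-x_{j'}$ and $v_j-v_{j'}$. Its row is then strictly closer to $v_j-v_{j'}$ than every sampled row on the same side of that value. For a uniform row, exchangeability bounds the probability by $2/(MD^2)$. A union bound over the pairs in the window completes the proof.
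\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:query}}]
To \emph{search} an atom, read its entries in the order given by Lemma~\ref{lem:atoms} until $c_{ij}-v_j\ge u_i$. Exceptional atoms are read in full. For (a), use atoms of $d$ consecutive entries, once for the matrix and once for its transpose, and search the atoms of the lines in $Z$.

\emph{Preprocessing for (b).} Draw lists of independent uniform samples: $I$ of $k$ rows, $J$ of $k^2$ columns, and $J'$ of $k^5$ columns. For $(a,b)\in I\times J$ define
\[
\rf_{ab}(i,j)=c_{aj}+c_{ib}-c_{ab},\qquad \rk(i,j)=\#\{(a,b):\rf_{ab}(i,j)\le c_{ij}\}.
\]
We first compute all ranks. For each $a\in I$, apply Lemma~\ref{lem:atoms} to the consecutive atoms with $v_j=c_{aj}$. For each $b$, the columns of an atom with $\rf_{ab}\le c_{ij}$ form a suffix of its order. Binary search finds this suffix in time $O(\log d)$. With each stored order, store the indicator vectors of its suffixes, packed in fields of $O(\log L)$ bits. Such a vector fits in a word, so one addition updates all the counters of an atom. Including unpacking, an atom costs $O(k^3\log d+d)=O(d)$. Exceptional atoms are treated directly, at expected total cost $O(k^3n^2/M)$.

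The \emph{class} of a column $j$ records, for all $a,a'\in I$ and $b\in J'$, whether $c_{a'j}-c_{aj}$ is smaller than, equal to or larger than $c_{a'b}-c_{ab}$. There are at most $(2k^5+1)^{k^2}=n^{o(1)}$ classes. Split each class into windows of $dk^4$ columns, with one window possibly smaller. In each row and window, split the entries of each rank into atoms of size $d$, with one atom possibly smaller. There are $O(n^2/(dk))$ smaller atoms. Apply Lemma~\ref{lem:atoms} to these atoms with fresh randomness, and store them by row, class and rank. All this takes expected time $O(n^2)$.

\emph{The query.} Let $v'_j=\min_{a\in I}(c_{aj}-u_a)$. Read in full each column with $v_j>v'_j$. Such a column has an entry of $\cV$ in a sampled row, so the expected cost is $O(k|\cV|)$. For each row $i$ and class $Y$ compute
\[
\overline{\rk}(i,Y)=\#\{(a,b):\ \rf_{ab}(i,j)<u_i+v'_j\text{ for some }j\in Y\}.
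\]
This takes time $n^{1+o(1)}$, using the numbers $\max_{j\in Y}(v'_j-c_{aj})$. Search the atoms of row $i$ and class $Y$ whose rank is at most $\overline{\rk}(i,Y)$. Every entry of $\cV$ outside the columns already read has $c_{ij}<u_i+v'_j$, so it lies in one of these atoms.

\emph{The number of atoms searched.} Let $(i,j)$ be a uniform entry, with $j$ in class $Y$, and let $a'$ attain $v'_j$. Consider three events.
\begin{enumerate}
\item We have $c_{ij}<u_i+v'_j$. Then $c_{ij}-u_i$ is strictly below its $k$ sampled counterparts. The probability is at most $1/k$.
\item The interval $[u_i+v'_j,c_{ij}]$ is nonempty and contains no $\rf_{ab}(i,j)$. Then $[u_i-u_{a'},\,c_{ij}-c_{a'j}]$ is nonempty and contains no $c_{ib}-c_{a'b}$ with $b\in J$. For each fixed member of $I$ in the role of $a'$, exchangeability of $j$ with $J$ bounds the probability by $k^{-2}$. The total is at most $1/k$.
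\item Some $(a,b)$ is counted in $\overline{\rk}(i,Y)$ because of a column $j_2\in Y$, although $\rf_{ab}(i,j)\ge u_i+v'_j$. Put $\vartheta=c_{ib}-c_{ab}-u_i+u_{a'}$. Then
\[
c_{a'j}-c_{aj}\le\vartheta<c_{a'j_2}-c_{aj_2}.
\]
Since $j$ and $j_2$ have the same class, no column of $J'$ has its difference in $[c_{a'j}-c_{aj},\vartheta]$. For each of the $k^4$ triples $(a,a',b)$, exchangeability of $j$ with $J'$ bounds the probability by $k^{-5}$. The total is at most $1/k$.
\end{enumerate}
Suppose none of these events occurs. Then every pair counted in $\overline{\rk}(i,Y)$ has $\rf_{ab}(i,j)<u_i+v'_j\le c_{ij}$, and one further pair has $\rf_{ab}(i,j)\in[u_i+v'_j,c_{ij}]$. So $\rk(i,j)>\overline{\rk}(i,Y)$. The searched atoms therefore contain at most $3n^2/k$ entries in expectation. Counting the smaller atoms separately, their expected number is $O(n^2/(dk))$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:track}}]
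Each expression in the margin is a row quantity plus a column quantity. Hence $\cS_g(q)$ is a union of $O(r)$ sets of the form $\cV$. For $g=0,\dots,G$, we compute $\cS_g(q)$ whenever $B^{G-g}$ divides $q$. There are $O(LB^{g+2})$ such indices. For $g=0$ we use Lemma~\ref{lem:query}(b).

For $g\ge1$, let $q'$ be the largest multiple of $B^{G-g+1}$ not exceeding $q$. Let $Z$ be the set of vertices $v$ for which some term $(v,A,h)$ is unstable from $\ty^{q'}$ to $\ty^q$. It is computed in time $nL^{O(1)}$. For uniform $v$, each $(v,A,h)$ is distributed as a random term of its shape. Since $\delta(q-q')\le B^{-g-1}$, Lemma~\ref{lem:stable} gives
\[
\Ex|Z|=O(nrB^{-2g-2}\log M).
\]
Let $i,j\notin Z$. Their radii change by a factor at most $5$, and $\kappa_g=\kappa_{g-1}/25$. So $\mar_{\kappa_g}(i,j)$ at $\ty^q$ is at most $m/5$, where $m$ denotes $\mar_{\kappa_{g-1}}(i,j)$ at $\ty^{q'}$. Suppose also that $(i,j)\notin\cS_{g-1}(q')\cup\cD(q')$. Then at $\ty^{q'}$ we have $\sigma_{ij}\ge m$ and $\link(i,j)\le Cm$. Stability relative to the common landmark gives
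\[
\sigma_{ij}(\ty^q)\ge m-\eta Cm=5m/6 .
\]
Thus $(i,j)\notin\cS_g(q)$. We can therefore list $\cS_g(q)$ by testing the entries of $\cS_{g-1}(q')\cup\cD(q')$ and applying Lemma~\ref{lem:query}(a) to $Z$.

The queries are independent of the data structure. The leading terms of Lemma~\ref{lem:query} contribute
\[
O\big(LB^2r\,n^2/(dk)\big)=O(n^2L^{-0.1})
\]
at level $0$. At each of the constantly many levels $g\ge1$ they contribute
\[
O\big(LB^{g+2}\cdot r\cdot nrB^{-2g-2}\log M\cdot n/d\big)=O(n^2L^{-0.02}\log M).
\]
By Lemma~\ref{lem:few}, all remaining work has expectation $O(Qr^2kn^2/M)=O(n^2L^2\delta^{1/2})$. Each of these bounds is $o(n^2)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:step}}]
Write $y=\ty^q$, $y^*=y^{q+1}$, $F=F_{t_{q+1}}$ and $f=n/M$. Below, $\tau$ ranges over the terms $(v,A,h)$ that are clear at $y$. Radii and landmarks refer to $y$. For a point $z$, put $\Delta=z-y$ and
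\[
u_\tau(z)=\pm\frac{\Delta_v-\Delta_{x_\tau}}{\rho_\tau},\qquad \Pi(z)=\sum_\tau\max(u_\tau(z)-\eta,0).
\]
The sign is $+$ when $v$ is a column and $-$ when $v$ is a row.

\emph{A good event.} For each relay $w$ and each $(A,h)$, consider the term with source $w$, the other $M-1$ relays, targets $(X_a)_{a\in A}$ and hop bound $h$. Call the system \emph{good} if, from $y$ to $\ty^{q+1}$, all these $O(Mr)$ terms are stable and at most $f$ of the terms $(v,A,h)$ are unstable. By Lemma~\ref{lem:stable}, a union bound and Markov's inequality, this fails with probability $O(Mr\delta^2\log M)\le\delta^{2/5}$.

We claim that a good system has $u_\tau(\ty^{q+1})\le1$ for every $\tau$, stable or not. Let $v$ be a column; rows are symmetric. Take a shortest walk of $\tau$, with first edge $vw$ of length $\sigma$ at $y$. If $w$ is a column, then $\rho_\tau\ge nU$ and the claim is immediate. If $w$ is a row, feasibility of $\ty^{q+1}$ gives $\Delta_v-\Delta_w\le\sigma$. This settles walks with one edge.

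Otherwise $w$ is a relay. Its term with hop bound $h-1$ reaches $x_\tau$ by a walk of length at most $\rho_\tau-\sigma$. All its walks to other targets have length at least $4\rho_\tau-\sigma$. So it is clear with the same landmark, and stability gives $\Delta_w-\Delta_{x_\tau}\le\rho_\tau-\sigma$. The claim follows.

Since $\|y^*-\ty^{q+1}\|_\infty\le\gamma$ and all radii are at least $\alpha$, a good system satisfies
\begin{equation}\label{eq:good}
u_\tau(y^*)\le2\ \text{ for all }\tau,\qquad \Pi(y^*)\le2f .
\end{equation}

\emph{The iteration.} Start with $z=y$ and a penalty weight $\omega=n^{O(1)}$ exceeding the range of $F$ on $\Y$. In each iteration, let $Z$ be the set of sources of terms with $u_\tau(z)>2\eta$. Abort if $|Z|>4f/\eta$. Otherwise let $z^+$ minimize
\[
\hat\Phi_z-t_{q+1}\beta+\omega\Pi
\]
over the box $[0,U]^V$, subject to:
\begin{itemize}
\item the constraints of $\Y$ that lie in $\cS_G(q)\cup\cD(q)$ or are incident to $Z$;
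\item the bounds $u_\tau\le3\eta$ for all $\tau$ whose source is outside $Z$.
\end{itemize}
Then replace $(z,\omega)$ by $(z^+,(1-\theta/4)\omega)$. This is a difference program of the stated size. As in Lemma~\ref{lem:model}, its data are rounded to a fixed fine grid, with the added bounds rounded inwards.

Every iterate lies in $\Y$, whether or not the system is good. Indeed, an omitted entry has $\link(i,j)\le C\sigma_{ij}(y)$ and $\sigma_{ij}(y)\ge\kappa_Gn\alpha\ge2\alpha$. The two bounds at the common landmark give
\[
\sigma_{ij}(z^+)\ge\sigma_{ij}(y)-3\eta\link(i,j)\ge\sigma_{ij}(y)/2\ge\alpha ,
\]
which is the omitted constraint.

\emph{Convergence.} For a good system we prove the invariant
\begin{equation}\label{eq:inv}
F(z)-F(y^*)+\omega\Pi(z)\le4f\omega .
\end{equation}
It holds initially, because $\Pi(y)=0$. Since $z\in\Y$, it implies $\Pi(z)\le4f$, so the procedure does not abort. The point $(1-\theta)z+\theta y^*$ lies in $\Y$. By \eqref{eq:good}, it has $u_\tau\le2\eta+2\theta\le5\eta/2$ for all sources outside $Z$. So it is feasible for the program.

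Choose the precision so that the total approximation error is at most $\theta f\omega$ in every iteration. Lemma~\ref{lem:model} and the convexity of $\Pi$ give
\[
F(z^+)-F(y^*)+\omega\Pi(z^+)\le(1-\theta)4f\omega+2\theta f\omega+\theta f\omega=4f(1-\theta/4)\omega .
\]
This restores \eqref{eq:inv}. After $O(L/\theta)=O(pL^3)$ iterations, $4f\omega$ is below the prescribed tolerance. Throughout, $\omega\ge n^{-O(1)}$, so $O(L)$ bits of precision suffice.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Build the structure of Lemma~\ref{lem:query}. Independently draw the terms of $\Phi$, the shift $\xi$, and three landmark systems. Start from $\ty^0=y^0$. At index $q<Q$, apply Lemmas~\ref{lem:few}, \ref{lem:track} and~\ref{lem:step} with each system. Among the returned points, keep a point $z$ with the least value of $F_{t_{q+1}}$, evaluated to inverse-polynomial precision. Continue from $\gamma\lfloor z/\gamma+\xi\rfloor$.

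\emph{Following the path.} First consider the ideal execution, in which step $q$ is always given the true $\ty^q$. These points are independent of the three systems and of the data structure, so the lemmas apply. With probability $1-o(1)$, all of the following hold.
\begin{itemize}
\item The conclusions of Lemma~\ref{lem:stable} hold, and all $L^{O(1)}$ calls to the sparse solver succeed.
\item At every step at least one system succeeds in Lemma~\ref{lem:step}. The failure probability is at most $Q\delta^{6/5}=O(L\delta^{1/5})$.
\item No coordinate of any $y^q/\gamma+\xi$ is within $n^{-2}$ of an integer. The failure probability is $O(Q/n)$.
\end{itemize}
By strong convexity, a small enough tolerance in Lemma~\ref{lem:step} ensures $\|z-y^{q+1}\|_\infty\le\gamma n^{-2}$. Then $z$ rounds to $\ty^{q+1}$. By induction, the actual execution coincides with the ideal one.

Given the conclusions of Lemma~\ref{lem:stable}, the ideal execution spends expected time $O(n^2)$ on preprocessing and $o(n^2)$ on tracking. Its difference programs take expected time
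\[
O\big(Q\cdot pL^3\cdot L^{c_0}rn^2/M\big)+n^{3/2+o(1)}=O\big(n^2\delta^{1/2}L^{c_0+5}\big)=o(n^2).
\]

\emph{Exact solutions.} Let $\Y'\supseteq\Y$ be defined by the box, the constraints whose lengths occur in $\Phi$, and the constraints with $\sigma_{ij}(\ty^Q)\le n\alpha$. One pass over the matrix finds these constraints, and there are $O(n^2/M)$ of them. Every dropped constraint is slack at $y^Q$. By convexity, $y^Q$ also minimizes $F_{t_Q}$ over $\Y'$. Since $|\Phi|=O(L)$ on $\Y'$,
\[
\beta(y^Q)\le\OPT\le\max_{\Y'}\beta\le\beta(y^Q)+O(L/n^2).
\]
Both middle quantities are integers, so they are equal.

The linear programming dual of $\max_{\Y'}\beta$ is a flow problem with supplies $\mu$ and demands $\nu$. It has the retained arcs $i\to j$ of cost $c_{ij}$, arcs $v\to0$ of cost $0$, and arcs $0\to v$ of cost $U$. Theorem~\ref{thm:solver} finds an integral flow of cost $\OPT$ in time $o(n^2)$. Decompose it into simple paths and cycles, all of which have $O(1)$ arcs. Discard the cycles. A path from a row to a column is either a single arc or passes through $0$, and in the second case it costs at least $U$. Replacing each path by the direct arc gives a plan of cost at most $\OPT$.

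For the potentials, draw a fresh $\xi'$ uniformly from the multiples of $\gamma$ in $[0,1)$. The integer point $\lfloor\ty^Q+\xi'\rfloor$ lies in $\Y$, and its expected objective is $\beta(\ty^Q)\ge\OPT-o(1)$. Its objective is an integer not exceeding $\OPT$. So it is optimal with probability $1-o(1)$.

Finally, check in time $O(n^2)$ that the plan and the potentials are feasible and have equal values. Restart if the check fails or if the attempt exceeds a large constant times $n^2$ steps. By Markov's inequality, each attempt succeeds with probability at least $1/2$. So the expected time is $O(n^2)$, and the output is always correct.

For the lower bound, take unit masses. The all-ones matrix has value $n$. Replacing one uniformly chosen entry by $0$ gives value $n-1$. Distinguishing these cases with bounded error requires $\Omega(n^2)$ probes.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:main}}]
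Round the costs down to multiples of $\varepsilon/5$. Round the cumulative sums of $\mu$ and $\nu$ to obtain probability vectors with a common denominator $n^{O(1)}$ and total $\ell_1$ error at most $\varepsilon/(5R)$. Let $E'$ be the Kantorovich functional of the rounded instance. For $\psi$ with entries in $[0,R]$ we have $\|\psi^c\|_\infty\le R$, and hence $|E(\psi)-E'(\psi)|\le2\varepsilon/5$. Both functionals have minimizers in this box.

Pad the rounded instance with zero-mass points, scale it to integers, and apply Theorem~\ref{thm:main}. Discarding the added columns cannot increase the functional. After the normalization of Section~2, which takes time $O(n^2)$, we obtain a minimizer $\psi$ of $E'$ with entries in $[0,R]$. It satisfies $E(\psi)-\min E\le4\varepsilon/5$. Subtracting the mean of $\psi$ leaves $E(\psi)$ unchanged.
\end{proof}

\end{document}
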